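# A linear problem on which inertial subgradient extragradient algorithms with line-search fail to converge in norm, even in mean, from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract** Thong and Hieu proved the weak convergence of two inertial subgradient extragradient algorithms with line-search for finding a common solution of a variational inequality and a fixed point problem. We show how far these algorithms are from strong convergence. Given the line-search constants and a lower bound for the relaxation parameters, we construct one unconstrained problem in a separable Hilbert space, with a skew-adjoint cost operator and a linear firmly nonexpansive mapping. From almost every starting point, in the senses of both Baire category and prevalence, neither the iterates nor their Cesàro means converge in norm. The exceptional set is the same for both algorithms and for all admissible inertial and relaxation sequences. The line-search causes the failure: with any fixed stepsize not exceeding the first trial stepsize, both algorithms solve the same problem in norm from every starting point.

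**Keywords** Subgradient extragradient method · Inertial method · Line-search · Strong convergence · Ergodic convergence · Counterexample

**Mathematics Subject Classification (2020)** 47H09 · 47J20 · 47J25 · 47A35

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and Lipschitz continuous. We write $VI(C,A)$ for the set of $x^*\in C$ such that
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.$$
Given also $T:H\to H$, we look for a point of $\Omega=Fix(T)\cap VI(C,A)$.

For nonexpansive $T$, Nadezhkina and Takahashi [18] solved this problem by combining Korpelevich's extragradient method [17] with a Mann step. Censor et al. [9] replaced the second projection onto $C$ by a projection onto a half-space. Thong and Hieu [20] added inertia, in the manner of [1], and a line-search. Given $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$, they compute
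$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\\ z_n=P_{T_n}(w_n-\tau_nAy_n),\end{cases}$$
where $T_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$ and $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ with
$$\tau\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{1}$$
Their two algorithms differ in the last step.

- **Algorithm 1:** $x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n$. Here $\{\alpha_n\}$ is non-decreasing, $0\le\alpha_n\le\frac14$ and $\beta\le\beta_n\le\frac12$.
- **Algorithm 2:** $x_{n+1}=(1-\beta_n)x_n+\beta_nTz_n$. Here $\{\alpha_n\}$ and $\{\beta_n\}$ are non-decreasing, $\alpha_n\ge0$, $\sup\alpha_n<\frac13$ and $\beta\le\beta_n\le\frac34$.

In both cases $\beta>0$, and we call such parameter sequences *admissible*. If $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero and $\Omega\neq\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Omega$ [20, Theorems 3.1 and 3.2].

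For nonlinear problems, weak convergence is the most one can expect from such methods [6, 12, 13]. Bauschke and Tung [7, 8] recently showed that even the Cesàro means of firmly nonexpansive iterates, or of alternating projections, need not converge strongly.

Linear problems behave better. The Mann iteration of a linear nonexpansive mapping converges in norm [3], also with variable relaxation parameters [4, 5]. The closest linear counterexamples are the products of projections found by Paszkiewicz [19] and by Kopecká and Müller [15]. Kopecká and Paszkiewicz [16] obtained three subspaces for which every nonzero starting point has a product that does not converge in norm. In these examples an adversary chooses the order of the projections, and in [16] the order depends on the starting point.

In the algorithms of [20] there is no adversary. Both operators act at every iteration, and rule (1) chooses the stepsizes. One might therefore hope for norm convergence on linear problems, at least from typical starting points, or after averaging, or with well-chosen $\alpha_n$ and $\beta_n$. In this paper we rule out all these improvements at once. For given $\gamma,l,\mu,\beta$, Theorem 3.1 provides a single linear problem on which the iterates and their means fail to converge in norm, for all admissible parameters and almost all starting points.

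The example has two parts. A finite-dimensional *clock* makes rule (1) alternate between $\gamma$ and $\gamma l$ in runs of geometrically growing length. A *ladder*, asymptotically invisible to (1), turns every such alternation into an escape to infinitely many new directions. The ladder is glued from overlapping even and odd blocks, an idea taken from [15, 16, 19]. The growth of the runs imitates an attracting heteroclinic cycle [11].

Section 2 contains preliminary estimates and the notion of a typical starting point. Section 3 gives the construction and the main theorem, and Section 4 gives some examples.

## 2 Preliminaries

From now on $C=H$, the operators $A$ and $T$ are linear and bounded, and $0<\beta\le\frac12$. Then $VI(C,A)=\ker A$, $T_n=H$ and
$$z_n=S_{\tau_n}w_n,\qquad S_\tau=I-\tau A+\tau^2A^2.$$
Rule (1) becomes $\tau\|A^2w_n\|\le\mu\|Aw_n\|$. With $y=w-\tau Aw$ we have
$$\|S_\tau w\|^2=\|w\|^2-2\tau\langle Ay,y\rangle-\tau^2\|Aw\|^2+\tau^4\|A^2w\|^2.$$
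So if $A$ is monotone, $T$ is nonexpansive and $\tau\|A\|<1$, then $TS_\tau$ is nonexpansive and $Fix(TS_\tau)=\Omega$.

Put $v_n=x_n-x_{n-1}$. Both algorithms can be written as
$$v_{n+1}=\theta_nv_n-\beta_n(I-M_n)w_n,\tag{2}$$
where $M_n=TS_{\tau_n}$, and $\theta_n=\alpha_n$ in Algorithm 1, $\theta_n=\alpha_n\beta_n$ in Algorithm 2. In both cases $\{\theta_n\}$ is non-decreasing and lies in $[0,\frac14]$. We write $Z_n=(x_{n-1},x_n)$ and $|Z_n|=\max\{\|x_{n-1}\|,\|x_n\|\}$.

The first lemma uses the energy function of [1, 20].

**Lemma 2.1** *Let (2) hold for $n\ge m$, with admissible parameters and arbitrary linear nonexpansive $M_n$. Then:*

(i) *$|Z_n|\le2|Z_m|$ for $n\ge m$;*

(ii) *$v_n\to0$, $(I-M_n)w_n\to0$, and $\lim\|x_n\|$ exists;*

(iii) *if all $M_n=0$, then $\|x_n\|=O(\omega^n)$, where $\omega=(1+\beta)^{-1/2}$.*

*Proof* Put $d_n=\|w_n\|^2-\|M_nw_n\|^2\ge0$. Expand $\|x_{n+1}\|^2$ by the identity for convex combinations, and use
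$$\|w_n\|^2=(1+\alpha_n)\|x_n\|^2-\alpha_n\|x_{n-1}\|^2+\alpha_n(1+\alpha_n)\|v_n\|^2.$$
In Algorithm 1 use also $\|x_{n+1}-w_n\|^2\ge(1-\alpha_n)\|v_{n+1}\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2$. This gives
$$\|x_{n+1}\|^2\le(1+\theta_n)\|x_n\|^2-\theta_n\|x_{n-1}\|^2+c_1\|v_n\|^2-c_2\|v_{n+1}\|^2-\beta d_n.$$
Here $(c_1,c_2)=(\frac12,\frac34)$ in Algorithm 1, and $c_1=\frac34\sup\alpha_n(1+\alpha_n)<c_2=\frac13$ in Algorithm 2. Hence $\Gamma_n=\|x_n\|^2-\theta_n\|x_{n-1}\|^2+c_1\|v_n\|^2$ satisfies
$$\Gamma_{n+1}\le\Gamma_n-(c_2-c_1)\|v_{n+1}\|^2-\beta d_n.$$

Since $\Gamma_m\le3|Z_m|^2$, we get $\|x_n\|^2\le3|Z_m|^2+\frac14\|x_{n-1}\|^2$, and (i) follows by induction. Thus $\Gamma_n$ converges and $v_n\to0$. Together with (2) and the convergence of $\theta_n$, this gives (ii).

For Algorithm 2, (iii) follows from $x_{n+1}=(1-\beta_n)x_n$. For Algorithm 1 we have $d_n\ge\|x_{n+1}\|^2$, so $(1+\beta)\Gamma_{n+1}\le\Gamma_n$, while $\Gamma_n\ge\frac12\|x_n\|^2$. □

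Suppose that $Z'_1=Z_1$, and that $Z'_{n+1}$ differs by at most $\delta_n$ from the result of one step of (2) applied to $Z'_n$. We call $\delta_n$ a *jump*. By linearity and (i),
$$|Z_n-Z_n'|\le2\sum_{j<n}\delta_j.\tag{3}$$

The next lemma is a simple inertial version of the theorem of [3].

**Lemma 2.2** *Let $A$ be monotone, $T$ nonexpansive, and the parameters admissible. If $\tau_n=\tau$ for all large $n$ and $\tau\|A\|<1$, then $\{x_n\}$ converges in norm to a point of $\Omega$.*

*Proof* Put $M=TS_\tau$, so that $H=\Omega\oplus\overline{\operatorname{ran}}(I-M)$. Consider (2) from a time after which $M_n=M$. For data in $\Omega$ we have $v_{n+1}=\theta_nv_n$, so the solution converges. For data in $\operatorname{ran}(I-M)$, the solution is $(I-M)x_n'$ for another solution $x_n'$, and it tends to $0$ by Lemma 2.1(ii). Lemma 2.1(i) extends this to the closure of the range. □

**Definition 2.1** Let $X$ be a separable Hilbert space. A vector $x=(x^i)_{i\ge1}\in\ell^2(X)$ is *total* if the $x^i$ span a dense subspace of $X$. A pair $(x_0,x_1)$ is *total* if it is total as an element of $\ell^2(X\times X)$.

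A Borel set $G$ is *prevalent* if there is a random vector $\xi$ such that, for every $x$, almost surely $x+\xi\in G$ [10, 14]. In finite dimensions this means that $G$ has full Lebesgue measure.

**Lemma 2.3** *The total vectors form a dense $G_\delta$ subset of $\ell^2(X)$, and this set is prevalent. The same holds for total pairs.*

*Proof* For $e\in X$ and $\varepsilon>0$, the set of $x$ with $\operatorname{dist}(e,\operatorname{span}\{x^i\})<\varepsilon$ is open. It is dense, because a remote entry can be replaced by a small multiple of $e$. Baire's theorem gives the first claim.

Let $g_i$ be independent centered Gaussian vectors in $X$ with the same injective covariance $\Sigma$, and put $\xi=(g_i/i)$. For $u\in X$, the vector
$$\frac1N\sum_{i=N+1}^{2N}\langle g_i,u\rangle\,(g_i+ix^i)$$
is a linear combination of the entries of $x+\xi$. It tends to $\Sigma u$ in mean square, since the part containing the $x^i$ has mean square at most $4\langle\Sigma u,u\rangle\sum_{i>N}\|x^i\|^2$. Letting $u$ run through a countable dense set shows that $x+\xi$ is almost surely total. For pairs, replace $X$ by $X\times X$. □

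## 3 Main results

Replacing $A$ by $A/\gamma$, we may assume that $\gamma=1$. Put $\tau^+=l$ and $\tau^-=1$. A *schedule* is a sequence of signs $\sigma_n$, and it prescribes the stepsizes $\tau_n=\tau^{\sigma_n}$. A *run* is a maximal interval of indices on which $\sigma_n$ is constant. We fix
$$p=\lceil20/l\rceil,\qquad\kappa=\frac{\beta}{100\pi p},\qquad q=\frac2{\kappa\beta},\qquad q'=\frac{9q}{\beta^2}.$$
A schedule is *regular* if all its runs are finite and the ratio of the length of a run to that of the preceding run eventually lies in $[q,q']$. Given weights $\rho_n\in[l,1]$, we write
$$\bar x_N=\sum_{n=1}^N\rho_nx_n\Big/\sum_{n=1}^N\rho_n.$$

First we show that the dynamics and the outcome of the line-search can be prescribed separately. Fix $0<\delta\le\mu^2/3$ so small that
$$\delta+\sqrt\delta+\sqrt{(\mu^2+\delta)/(1-\delta)}<\min\{1,\mu/l\}.$$

**Lemma 3.1** *Let $N,K,D$ be bounded operators on a Hilbert space $Y$, with $N$ monotone, $K$ skew-adjoint, and $D$ self-adjoint, positive and injective. Let $Q$ be a continuous quadratic form on $Y$. Assume that*
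$$\|D\|\le\delta,\qquad\|Ky\|^2\le\delta\langle Dy,y\rangle,\qquad|Q(y)|\le\delta\langle Dy,y\rangle\quad\forall y\in Y.$$
*Identify $Y$ with the first summand of $Y^3$. Then there are a skew-adjoint $A$ and a linear firmly nonexpansive $T$ on $Y^3$ such that $\|A\|<\min\{1,\mu/l\}$, $\operatorname{ran}T\subset Y$, $Fix(T)\cap\ker A=\{0\}$ and, for $y\in Y$,*
$$\|A^2y\|^2-\mu^2\|Ay\|^2=Q(y),\tag{4}$$
$$(I-TS_\tau)y=(I+N)^{-1}(N+\tau K+\tau^2D)y.\tag{5}$$

*Proof* Let $R=(D-K^*K)^{1/2}$. Then $\|Ry\|^2\ge(1-\delta)\langle Dy,y\rangle$, so $R$ is injective with dense range. The form
$$\Delta(y)=\mu^2\langle Dy,y\rangle+Q(y)-\|Dy\|^2-\|RKy\|^2$$
lies between $(\mu^2-3\delta)\langle Dy,y\rangle\ge0$ and $(\mu^2+\delta)\langle Dy,y\rangle$. Hence $\Delta(y)=\|WRy\|^2$ for a self-adjoint $W$ with $\|W\|^2\le(\mu^2+\delta)/(1-\delta)$. Define
$$A=\begin{pmatrix}K&-R&0\\R&0&-W\\0&W&0\end{pmatrix},\qquad T=(I+N)^{-1}P,$$
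where $P$ is the orthogonal projection onto $Y$. Then $\|A\|\le\|K\|+\|R\|+\|W\|<\min\{1,\mu/l\}$, and $\langle Tx,x\rangle\ge\|Tx\|^2$. For $y\in Y$,
$$Ay=(Ky,Ry,0),\qquad A^2y=(-Dy,RKy,WRy),\qquad\|Ay\|^2=\langle Dy,y\rangle.$$
These formulas give (4) and (5). Since $Fix(T)\subset Y$ and $D$ is injective, they also give $Fix(T)\cap\ker A=\{0\}$. □

We write $B_\sigma$ for the operator (5) on $Y$ with $\tau=\tau^\sigma$. Next we construct the ladder.

**Lemma 3.2** *There are data for Lemma 3.1, on a separable space $Y_1$ and with $Q=0$, having the following property. For either algorithm, any admissible parameters, any regular schedule and any weights, there is a unit vector $e\in Y_1$ such that the solution of (2) with $x_0=x_1=e$ satisfies $\limsup\|\bar x_N\|\ge\frac12$.*

*Proof* **Step 1: the operators.** Let $\phi(s)=\sqrt2\sin\pi s$ on $[0,1]$ and $\phi=0$ elsewhere. In $L^2(\mathbb R)$ we have $\|\phi\|=1$ and $\|\phi'\|=\pi$.

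Let $m_*$ be a large integer. For $j\ge0$, let $E_j$ consist of the square-integrable real functions $y(m,s_1,\dots,s_j)$, with integer $m\ge m_*$ and $s_i\in\mathbb R$, that are orthogonal to $\phi$ in each variable $s_i$. Identifying $y\in E_j$ with $y\,\phi(s_{j+1})$, we have
$$V_j:=E_j\oplus E_{j+1}=E_j\otimes L^2(\mathbb R).$$
Put
$$\lambda_j=2^{-m}\prod_{i=1}^j\frac\kappa{\max\{1,s_i\}},\qquad\xi_j=100\pi\,2^j.$$
Since $\lambda_j$ is constant in each $s_i$ on $[0,1]$, multiplication by bounded functions of $\lambda_0,\dots,\lambda_j$ preserves $E_j$.

Let $\partial_j$ be differentiation in $s_{j+1}$, composed with the Fourier cutoff to $[-\xi_j,\xi_j]$. By Plancherel's theorem,
$$\|e^{-t\partial_j}\phi-\phi(\cdot-t)\|\le2\pi/\xi_j\quad\forall t.\tag{6}$$
On $\bigoplus_jE_j$, define $J_j=\lambda_j\partial_j$ on $V_j$ and $J_j=0$ on $V_j^\perp$. Let $\Theta$ be multiplication by $\xi_0\lambda_0$ on $E_0$ and by $\xi_{j-1}\lambda_{j-1}$ on $E_j$, $j\ge1$. As $\kappa\le\frac12$, we have $\|\Theta\|\le\xi_02^{-m_*}$ and $\|J_jy\|\le\|\Theta y\|$ on $V_j$.

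Let $Y_1$ be the sum of two copies of $\bigoplus_jE_j$. On the first copy put $G_+=\sum_{j\text{ even}}J_j$ and $G_-=\sum_{j\text{ odd}}J_j$. On the second copy exchange these definitions. The $G_\pm$ are skew-adjoint and $\|G_\pm y\|\le\|\Theta y\|$. Set
$$K=\frac{G_--G_+}{1-l},\qquad N=\frac{G_+-lG_-}{1-l},\qquad D=\frac{4\Theta^2}{\delta(1-l)^2},\qquad Q=0.$$
For large $m_*$, Lemma 3.1 applies. Since $N+\tau^\sigma K=G_\sigma$,
$$B_\sigma=(I+N)^{-1}\big(G_\sigma+(\tau^\sigma)^2D\big)=G_\sigma+(I+N)^{-1}\big((\tau^\sigma)^2D-NG_\sigma\big).\tag{7}$$

**Step 2: an ideal trajectory.** Following [2], put $\chi_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$. Then $\chi_n-1=\theta_n\chi_{n+1}$ and $\bar\beta_n:=\beta_n\chi_{n+1}\in[\beta,1]$.

Choose a late run and give it the number $0$, numbering the others accordingly. In this proof $o(1)$ refers to moving this choice to infinity. Let run $j$ be $[n_j,n_{j+1})$, let $L_j$ be its length, and let $t_j\in[\beta L_j,L_j]$ be the sum of the $\bar\beta_n$ over it. By regularity, for $j\ge-1$,
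$$qL_{j-1}\le L_j\le q'L_{j-1},\qquad t_j\ge2t_{j-1}/\kappa,\qquad n_j\le2L_{j-1}.$$
We work in the copy on which the operator $G_\sigma$ of run $0$ is the even sum. During run $j\ge0$, the active $G_\sigma$ then coincides with $J_j$ on $V_j$.

Let $e=y_0\in E_0$ be the basis vector whose index $m$ satisfies $1\le2^{-m}t_0<2$. Define
$$y_{j+1}=y_j\,\phi(s_{j+1}-t_j\lambda_j).$$
We claim that $y_j$ is a unit vector of $E_j$ and that, where $y_j\ne0$, all $s_i\ge1$ and
$$1/t_j\le\lambda_j\le\kappa/t_{j-1}.\tag{8}$$
This holds for $j=0$. If it holds for $j$, then $1\le t_j\lambda_j\le s_{j+1}\le2t_j\lambda_j$ where $y_{j+1}\neq0$. Thus $y_{j+1}\in E_{j+1}$, and $\lambda_{j+1}=\kappa\lambda_j/s_{j+1}$ lies in $[\kappa/(2t_j),\kappa/t_j]$. This proves the claim. By (6),
$$\|e^{-t_jJ_j}y_j-y_{j+1}\|\le2\pi/\xi_j.\tag{9}$$

**Step 3: comparison with (2).** Let $W_j\subset V_j$ consist of the functions supported where $\lambda_j\le\kappa/t_{j-1}$ and, if $j\ge1$, $\lambda_{j-1}\le\kappa/t_{j-2}$. This subspace contains $y_j$ and is invariant under $J_j$ and $\Theta$. On it, $\|\Theta\|\le\varepsilon_j:=\xi_j/t_{j-2}$. By (7), during run $j$,
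$$\|(B_{\sigma_n}-J_j)y\|=O(\varepsilon_j^2)\|y\|\quad\forall y\in W_j.$$
Since $L_{j-2}\ge q^jL_{-2}$, $L_j\le q'^2L_{j-2}$ and $q>8$, we have $\sum_{j\ge0}(\varepsilon_j+L_j\varepsilon_j^2)=o(1)$.

For $n<n_0$ put $Z_n'=(e,e)$. Each jump is at most $\|B_{\sigma_n}e\|\le\pi\lambda_0+O(\lambda_0^2)$. By (8), these jumps sum to at most $2\pi\kappa/\beta+o(1)$.

In run $j$, start from $u_{n_j}=y_j$, $v'_{n_j}=0$ and put
$$u_{n+1}=e^{-\bar\beta_nJ_j}u_n,\qquad v'_{n+1}=\theta_nv'_n-\beta_nJ_ju_n,$$
$$Z_n'=\big(u_n-\chi_nv'_n,\;u_n-(\chi_n-1)v'_n\big).$$
These vectors lie in $W_j$, and $\|v'_n\|\le\frac43\varepsilon_j$. One step of (2) from $Z'_n$ produces the velocity $v'_{n+1}+O(\varepsilon_j^2)$. Moreover
$$u_{n+1}-\chi_{n+1}v'_{n+1}=u_n-(\chi_n-1)v'_n+O(\varepsilon_j^2).$$
So each jump inside the run is $O(\varepsilon_j^2)$. By (9), restarting from $(y_{j+1},y_{j+1})$ costs a further $2\pi/\xi_j+O(\varepsilon_j)$.

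The sum of all jumps is at most $2\pi\kappa/\beta+\frac1{25}+o(1)$. If run $0$ is late enough, (3) gives $\|x_n-u_n\|\le\frac15$ for all $n\ge n_0$.

**Step 4: the means.** Since $q\ge2p$, the indices $n_j\le n\le pn_j$ belong to run $j$. For these indices, (8) yields
$$\|u_n-y_j\|\le pn_j\|J_jy_j\|\le pn_j\,\pi\kappa/t_{j-1}\le2\pi p\kappa/\beta=\tfrac1{50},$$
and so $\|x_n-y_j\|\le\frac14$. The indices $n<n_j$ carry at most the fraction $1/(lp)\le\frac1{20}$ of the weight in $\bar x_{pn_j}$, and for them $\|x_n-y_j\|\le3$. Therefore $\|\bar x_{pn_j}-y_j\|<\frac12$ for every $j\ge0$. □

We turn to the clock. Put $r'=\beta/200$ and $r=\beta r'/(3q)$. On $Y_0=\mathbb R^4$, with coordinates $(h,f,a^+,a^-)$, let $F_\sigma$ be the linear map
$$h\mapsto0,\qquad f\mapsto\sigma h-f,\qquad a^\sigma\mapsto\tfrac r2a^\sigma,\qquad a^{-\sigma}\mapsto-\tfrac{r'}2a^{-\sigma}.$$
Here $h$ is a reference amplitude, $f$ remembers the current sign, and $a^\sigma$ is a timer that will end each run of sign $\sigma$. We want data for Lemma 3.1 such that, for a small $\eta>0$,
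$$B_\sigma=\eta(k_\sigma I-F_\sigma),\qquad Q=\eta^2\big(hf-(a^+)^2+(a^-)^2\big).\tag{10}$$

Consider the map $(N,K,D)\mapsto(B_+,B_-)$ given by (5), with $N$ arbitrary, $K$ skew-symmetric and $D$ symmetric. Its derivative at $0$ is $(N+lK+l^2D,\,N+K+D)$, which is invertible. So the first equation of (10) has a solution $(N,K,D)=\eta(N_0,K_0,D_0)+O(\eta^2)$, where
$$(1-l)K_0+(1-l^2)D_0=(k_--k_+)I+F_+-F_-,\qquad N_0=k_+I-F_+-lK_0-l^2D_0.$$
Choose $k_--k_+>0$ so large that $D_0$ is positive definite. Then choose $k_+\ge1$ so large that $N_0+N_0^*$ is positive definite. As $\|F_\sigma\|\le2$, these choices need depend only on $l$. For small $\eta$, all hypotheses of Lemma 3.1 hold.

Let $X=Y_0^3\oplus Y_1^3$ and $H=\ell^2(X)$. Let $A$ and $T$ act on each copy of $X$ as the direct sums of the clock and ladder operators. Since $l\|A\|<\mu$, the stepsize $l$ always passes the test (1). Hence the line-search produces a schedule, with
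$$\sigma_n=+\iff\|A^2w_n\|^2-\mu^2\|Aw_n\|^2>0.$$

**Lemma 3.3** *There is $\eta>0$, depending only on $l,\mu,\beta$, with the following property. Suppose that*
$$\overline{\operatorname{span}}\{(x_0^i,x_1^i):i\ge1\}\supset\{(e,e):e\in X\}.\tag{11}$$
*Then, for either algorithm and any admissible parameters, the schedule produced by the line-search is regular.*

*Proof* The constants in $O(\eta)$ and $O(\eta^2)$ below depend only on $l$, and $\eta$ is taken small compared with $\beta r$. The constants in $O(\omega^n)$ may depend on all the data. Assertions are meant for large $n$ unless stated otherwise.

**Step 1: the clock coordinates vary slowly.** Let $c_n=(h_n,f_n,a_n^+,a_n^-)\in(\ell^2)^4$ collect the $Y_0$-coordinates of $x_n$ over all copies of $X$. Define $\hat c_n$ in the same way from $w_n$.

The component of $x_n$ orthogonal to $\ell^2(Y_0\oplus Y_1)$ satisfies (2) with $M_n=0$. By Lemma 2.1(iii) it is $O(\omega^n)$. Since $\{x_n\}$ is bounded and $Q=0$ on the ladder, (4) and (10) give
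$$c_{n+1}-c_n=\theta_n(c_n-c_{n-1})-\eta\beta_n(k_{\sigma_n}I-F_{\sigma_n})\hat c_n+O(\omega^n),\tag{12}$$
$$\|A^2w_n\|^2-\mu^2\|Aw_n\|^2=\eta^2\big(\langle\hat h_n,\hat f_n\rangle-\|\hat a^+_n\|^2+\|\hat a^-_n\|^2\big)+O(\omega^n).\tag{13}$$

Put $k=k_-+1$, and assume that $2k\eta\le\frac13$ and $(1+2k\eta)^2\omega<1$. Let $b$ be one of the coordinates $h,a^+,a^-$. Its equation in (12) involves no other coordinate, and gives
$$\|b_{n+1}-b_n\|\le\tfrac14\|b_n-b_{n-1}\|+k\eta\|b_n\|+O(\omega^n).$$
Using $\|b_{n+1}\|\ge\|b_n\|-\|b_{n+1}-b_n\|$, we find that $d_n=\|b_n-b_{n-1}\|-2k\eta\|b_n\|$ satisfies
$$d_{n+1}\le\tfrac13d_n+O(\omega^n).\tag{14}$$

The space $Y_0^3$ is finite-dimensional. So by (11), some finite combination $\sum\nu_i(x_0^i,x_1^i)$ has clock component $(e_b,e_b)$, where $e_b\in Y_0$ is the unit vector of the coordinate $b$. The scalars $b'_n=\langle b_n,\nu\rangle$ start from $b_0'=b_1'=1$ and satisfy the same recursion with no error term, for all $n\ge1$. For them (14) gives $d_n\le0$, that is, $|b_n'-b'_{n-1}|\le2k\eta|b'_n|$. Hence $\|b_n\|$ is at least a positive multiple of $(1+2k\eta)^{-n}$.

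It follows that $\omega^n=o(\|b_n\|)$ and $\omega^n=o(\|b_n\|^2)$. As $\omega>\frac13$, (14) now yields
$$\|b_n-b_{n-1}\|\le3k\eta\|b_n\|.$$
For the coordinate $f$, (14) holds with an additional term $O(\eta)\|h_n\|$. Dividing by $\|h_{n+1}\|\ge\frac23\|h_n\|$ and iterating, we obtain
$$\|f_n-f_{n-1}\|=O(\eta)(\|h_n\|+\|f_n\|).$$

**Step 2: equations for the ratios.** Define
$$U^\pm=\frac{\|a^\pm\|^2}{\|h\|^2},\qquad\varrho=\frac{\|f\|}{\|h\|},\qquad\Phi=\frac{\langle f,h\rangle}{\|h\|^2},\qquad\psi=\Phi-U^++U^-.$$
A subscript $n$ denotes the value at $c_n$. Let $\theta=\lim\theta_n$ and $\alpha=\lim\alpha_n$. For each function $\Psi$ in the table below, Step 1, (12) and Taylor's formula give $\Psi_n-\Psi_{n-1}=O(\eta)$ and
$$\Psi_{n+1}-\Psi_n=\theta(\Psi_n-\Psi_{n-1})+\eta\beta_ng_n+O(\eta^2).\tag{15}$$
Here $g_n$ is the derivative of $\Psi$ at $c_n$ in the direction $F_{\sigma_n}c_n$. The term $k_{\sigma_n}I$ drops out because $\Psi$ is homogeneous of degree zero.

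| $\Psi$ | Condition | $g_n$ |
|---|---|---|
| $\log U^\sigma$ | none | $r$ if $\sigma_n=\sigma$, and $-r'$ otherwise |
| $\log(1+\varrho^2)$ | none | at most $2\varrho_n(1-\varrho_n)/(1+\varrho_n^2)$ |
| $\Phi$ | $\varrho_n\le2$ | $\sigma_n-\Phi_n$ |
| $\psi$ | $\varrho_n,U_n^\pm\le2$ | within $4r'$ of $\sigma_n-\Phi_n$ |

Summing (15), we get
$$(1-\theta)(\Psi_m-\Psi_n)=\eta\sum_{j=n}^{m-1}\big(\beta_jg_j+O(\eta)\big)+O(\eta).\tag{16}$$
Thus, over an interval of indices on which $g_j\le-r/3$, the function $\Psi$ increases by at most $O(\eta)$, and it tends to $-\infty$ if the interval is infinite. The symmetric statement holds for $g_j\ge r/3$.

For $\log(1+\varrho^2)$ we have $g_j\le-r/3$ whenever $\varrho_j\ge1+r/2$. For $\log(U^+U^-)$ we always have $g_j=r-r'$. Consequently
$$|\Phi_n|\le\varrho_n\le1+r,\qquad U^+_nU^-_n\to0.\tag{17}$$

**Step 3: all runs are finite.** Put $\hat\psi_n=(1+\alpha)\psi_n-\alpha\psi_{n-1}$. Divide (13) by $\eta^2\|\hat h_n\|^2$ and expand $\psi(\hat c_n)$. This gives
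$$\sigma_n\hat\psi_n\ge-O(\eta^2)(1+U_n^++U_n^-),\qquad\sigma_n\psi_n\ge-O(\eta)(1+U_n^++U_n^-).\tag{18}$$
Since $\sigma\psi=\sigma\Phi-U^\sigma+U^{-\sigma}$, (17) and (18) imply that $U_n^{\sigma_n}\le\frac32$. In an infinite run of sign $\sigma$, (16) would give $U_n^\sigma\to\infty$. So all runs are finite.

During a run of sign $\sigma$, the quantity $U^{-\sigma}$ grows by at most a factor $1+O(\eta)$. Hence $U_n^\pm\le2$. Applying (18) at $m-1$ and $m$, we see that $\psi_m=O(\eta)$ whenever $m$ is the first index of a run.

**Step 4: a run ends only through its own timer.** Let $[n,m)$ be a late run of sign $\sigma$. We claim that $\sigma\Phi_j\ge\frac34$ for some $j\in[n,m)$.

Put $\zeta_j=\psi_{j+1}-\psi_j-\theta(\psi_j-\psi_{j-1})$. Then
$$\hat\psi_{j+1}-\hat\psi_j=\theta(\hat\psi_j-\hat\psi_{j-1})+(1+\alpha)\zeta_j-\alpha\zeta_{j-1},$$
and summation gives
$$\sigma\big(\hat\psi_m-\theta\hat\psi_{m-1}-\hat\psi_n+\theta\hat\psi_{n-1}\big)=\sum_{j=n}^{m-1}\sigma\zeta_j+\alpha\sigma\zeta_{m-1}-\alpha\sigma\zeta_{n-1}.$$
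We have $\sigma_{n-1}=\sigma_m=-\sigma$ and $\sigma_n=\sigma_{m-1}=\sigma$. So by (18), the left side is at most $O(\eta^2)$.

By (15) and (17), $\sigma\zeta_{n-1}\le\eta(r+4r')+O(\eta^2)\le6r'\eta$. If the claim were false, (15) would also give $\sigma\zeta_j\ge\eta\beta/5$ for all $j\in[n,m)$. The right side would then be at least $\eta(\beta/5-2r')>\eta\beta/6$, which is impossible for small $\eta$. The claim follows.

Within the run, the function $\sigma\Phi$ has $g_j\ge\frac14$ whenever $\sigma\Phi_j\le\frac34$. By the claim and (16), $\sigma\Phi_m\ge\frac34-O(\eta)$. Since $\psi_m=O(\eta)$, we conclude that
$$\tfrac12\le U_m^\sigma\le2.\tag{19}$$

**Step 5: the lengths of the runs.** Let $[n,m)$ and $[m,m')$ be consecutive late runs, the second of sign $\sigma$. By (19), $U^\sigma_n$ and $U^\sigma_{m'}$ lie in $[\frac12,2]$, and $U^{-\sigma}_m\ge\frac12$. By (17), $\Lambda=-\log U^\sigma_m$ tends to infinity with $m$. Apply (16) to $\log U^\sigma$ on each of the two runs. Up to bounded errors, $(1-\theta)\Lambda$ lies in both intervals
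$$\big[\tfrac12\eta\beta r'(m-n),\ \eta r'(m-n)\big],\qquad\big[\tfrac12\eta\beta r(m'-m),\ \eta r(m'-m)\big].$$
Therefore, for large $m$,
$$q=\frac{\beta r'}{3r}\le\frac{m'-m}{m-n}\le\frac{3r'}{\beta r}=q'.\qquad\square$$

**Theorem 3.1** *Let $\gamma>0$, $l,\mu\in(0,1)$ and $\beta\in(0,\frac12]$. There are a separable Hilbert space $X$ and, on $C=H=\ell^2(X)$, a skew-adjoint operator $A$ with $\gamma\|A\|<1$ and a linear firmly nonexpansive mapping $T$, such that $\Omega=\{0\}$ and the following holds.*

*Run Algorithm 1 or Algorithm 2 with any admissible parameters. Assume that $x_0=x_1$ is a total vector, or that $(x_0,x_1)$ is a total pair. Then:*

(i) *$\tau_n\in\{\gamma,\gamma l\}$, and the stepsize changes $O(\log n)$ times in the first $n$ iterations;*

(ii) *$x_n\rightharpoonup0$, but $\lim\|x_n\|>0$;*

(iii) *for any weights $\rho_n\in[l,1]$, the means $\bar x_N$ do not converge in norm. This includes the Cesàro means and the means weighted by the stepsizes.*

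*The total vectors form a prevalent dense $G_\delta$ subset of $H$, and the total pairs form one of $H\times H$.*

*In contrast, suppose that the line-search is replaced by a fixed stepsize $\tau\in(0,\gamma]$, or that for $n\ge2$ it starts from $\tau_{n-1}$ instead of $\gamma$. Then $\|x_n\|\to0$ for all $x_0,x_1\in H$.*

*Proof* Take the problem constructed above, with $\eta$ as in Lemma 3.3. Either assumption on the starting points implies (11). So the schedule is regular, which gives (i). The hypotheses of [20] hold, so $x_n\rightharpoonup0$ and hence $\bar x_N\rightharpoonup0$.

Suppose that $\bar x_N$ converges in norm, necessarily to $0$. Freeze the parameters, the weights and the schedule of this trajectory. Then (2) is a linear recursion on $X$. Let $\mathcal Z\subset X\times X$ be the set of initial pairs whose means tend to $0$ in norm. By Lemma 2.1(i), $\mathcal Z$ is a closed subspace. It contains every $(x_0^i,x_1^i)$, so by (11) it contains $(e,e)$ for every $e\in X$. This contradicts Lemma 3.2 and proves (iii).

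The limit of $\|x_n\|$ exists by Lemma 2.1(ii), and it is positive by (iii). This proves (ii). The assertion on total vectors and pairs is Lemma 2.3.

A line-search that starts from $\tau_{n-1}$ changes the stepsize at most once on this problem. So the last assertion follows from Lemma 2.2. □

*Remark 3.1* The set of total starting points does not depend on $\{\alpha_n\}$ or $\{\beta_n\}$. The theorem therefore covers every adaptive rule for these parameters that produces admissible sequences, even a rule that knows $A$, $T$ and the whole trajectory.

## 4 Examples

Weak and norm convergence coincide in finite dimensions, so we illustrate the theorem by exact examples rather than by computations.

*Example 1* Take $\alpha_n=\frac14$ and $\beta_n=\frac12$, the values used in the experiments of [20], and take $\beta=\frac12$ in Theorem 3.1. Let $\{e_i\}$ be any orthonormal basis of $X$. The vector $x_0=x_1=(2^{-i}e_i)_{i\ge1}$ is total. From this point, neither algorithm converges in norm, and neither do the Cesàro means. The fixed-step method of [9] converges in norm on the same problem, by Lemma 2.2.

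*Example 2* Exceptional starting points exist. If $x_0,x_1\in\ell^2(Y_1)$, then the iterates stay in $\ell^2(Y_1)$, where $Q=0$. The first trial stepsize is always accepted, so $x_n\to0$ in norm. For this problem, "almost every" cannot be replaced by "every nonzero".

*Example 3* The ladder also applies to prescribed stepsizes. Let $\beta=\frac12$. Consider the method of [18] with relaxation $\frac12$, and with stepsizes alternating between $\gamma$ and $\gamma l$ in runs of lengths $\lceil q\rceil^j$. Both stepsizes lie in $(0,1/\|A\|)$, as that method requires, and the schedule is regular. The proof of Theorem 3.1 shows that, from every total starting point, neither the iterates nor their Cesàro means converge in norm.

## 5 Conclusions

The weak convergence theorems of Thong and Hieu cannot be improved to norm convergence, even for linear unconstrained problems with a firmly nonexpansive mapping and a unique solution. Averaging the iterates, choosing a typical starting point and tuning the admissible parameters do not help, separately or together. On our example, norm convergence returns as soon as the line-search is no longer restarted from $\gamma$.

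The example depends on $\gamma,l,\mu,\beta$, and the identity $Q=0$ on the ladder uses the exact value of $\mu/\gamma$. We do not know whether one linear problem can produce the same failure for a whole interval of values of $\mu$, or from every nonzero starting point.
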